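# Conjugate Gradient Tolerances for BigQUIC: Worst-Case Exponent 1/2 for the Gradient and 1/4 for the Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

BigQUIC estimates a sparse $p\times p$ inverse covariance matrix by a Newton method whose gradient and Hessian are assembled from conjugate gradient (CG) solves. We determine the worst-case power of $p$ by which the CG tolerance must shrink when the degree and condition number are bounded. The lower bounds concern unpreconditioned CG, started from zero, in exact arithmetic.

For every $\delta\in(0,1/2)$, a gradient tolerance of $p^{-1/2+\delta}$ fails on instances with constant degree, depending on $\delta$, and condition number at most $1+\delta$. The computed optimality conditions hold at a matrix that omits an edge of constant weight, and they fail throughout a spectral-norm ball of constant radius around the optimum. We prove an upper bound with a matching exponent as the degree grows.

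For the Hessian, a tolerance of order $p^{-1/4}$ keeps the model positive definite on free sets of bounded degree. A tolerance below $p^{-1/4+\delta}$ can make it indefinite, at a degree and condition number depending only on $\delta$.

## 1 Introduction

Given a covariance matrix $S$ and $\lambda>0$, sparse inverse covariance estimation computes

$$X^*=\arg\min_{X\succ0}\Big\{-\log\det X+\operatorname{tr}(SX)+\lambda\|X\|_1\Big\},\qquad \|X\|_1=\sum_{i,j}|X_{ij}|.\tag{1}$$

The smooth part has gradient $S-W$ and Hessian $W\otimes W$, where $W=X^{-1}$. The BigQUIC algorithm of Hsieh et al. [9] avoids storing $W$. It obtains each column by running CG on $Xw=e_i$ until the residual is below a tolerance $\epsilon$.

The convergence theory in [9] allows an inexact Hessian but assumes an exact gradient. Section 6.5 of that paper raises the choice of $\epsilon$ as a difficulty, and reports experiments in which the gradient needs more accuracy than the Hessian. Standard estimates do not distinguish the two. They bound the error in $W$ by $O(\epsilon\sqrt p)$ and so ask for $\epsilon\ll p^{-1/2}$ in both cases.

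One might expect the factor $\sqrt p$ to be an artifact of these estimates. Each column has error $O(\epsilon)$ [9, Lemma 2], and a user of (1) cares about individual edges. We show that the factor is essentially necessary for the gradient, even for a single edge of a nearly perfectly conditioned sparse solution. For the Hessian on a sparse free set, the correct factor is $p^{1/4}$. In the worst case, the Hessian therefore needs asymptotically half as many digits as the gradient.

**Related work.** Inexact Newton methods were analyzed in [4], and [2] gives a recent error analysis allowing inexact gradients and Hessians. Dereziński et al. [7] bound from below the cost of reaching a given residual. Our question is which residual must be reached.

The closest results on entrywise stability are [11] and [12]. Ravikumar et al. [11] bound entrywise errors for the $\ell_1$-penalized estimator under an incoherence condition. The $\ell_\infty$ operator norm of the inverse restricted Hessian enters their bounds as a separate parameter. Shin et al. [12] prove exponential decay of sensitivity for programs with local interactions, extending the decay estimates of [5]. Such decay gives dimension-free bounds on slowly growing graphs, but leaves the worst case over bounded-degree graphs undetermined.

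Our proofs use several classical ideas: covariance selection [6], the large norm of Schur multiplication by a Hadamard pattern (see [1]), long paths that a Krylov method cannot cross [10], and exponential weights [3].

## 2 The Inexact Gradient and Hessian

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral norm, the Frobenius norm and the largest absolute entry, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. For $\kappa>1$, let $\mathcal S(d,\kappa)$ consist of the symmetric matrices with at most $d$ nonzeros per row and eigenvalues in $[\kappa^{-1/2},\kappa^{1/2}]$.

Let $\hat w_i$ be the first CG iterate for $Xw=e_i$ with $\|X\hat w_i-e_i\|_2<\epsilon$. Throughout, CG starts from zero, has no preconditioner and uses exact arithmetic. Let $\hat W(X)$ be the symmetric part of $[\hat w_1,\dots,\hat w_p]$. The computed gradient is $S-\hat W(X)$. The exact and computed Hessians are the following forms on symmetric matrices:

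$$H(D,D')=\langle D',WDW\rangle,\qquad \hat H(D,D')=\langle D',\hat WD\hat W\rangle.$$

**Definition 1.** *A matrix $X\succ0$ is $\epsilon$-stationary if $\hat W(X)-S\in\lambda\,\partial\|X\|_1$.*

These are the points where the Newton direction based on the computed gradient vanishes, for any positive definite Hessian model. With $W$ in place of $\hat W$, the condition characterizes $X^*$.

We use three standard facts about CG [8].

- Its $t$-th iterate is $q(X)e_i$ with $\deg q<t$. The residual is $r(X)e_i$, where $r(x)=1-xq(x)$.
- If $\deg R\le t$ and $R(0)=1$, then $\|r(X)e_i\|_2\le\sqrt{\operatorname{cond}(X)}\,\|R(X)e_i\|_2$.
- The zeros of $r$ are the eigenvalues of the compression of $X$ to $\operatorname{span}\{e_i,\dots,X^{t-1}e_i\}$, when this space has dimension $t$.

## 3 Main Results

The theorems are proved in the Appendix.

### 3.1 Accuracy of the gradient

**Theorem 1.** *Let $0<\eta\le1/300$, and let $b\ge(2\eta^{-3})^{10}$ be a power of $4$. Put*

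$$d=4b^3,\qquad \alpha=\frac12-\frac{\log(2\eta^{-3})}{\log b}.$$

*There are $c,C>0$, depending only on $\eta$ and $b$, with the following property. Let $0<\epsilon\le c$ and $p\ge C\log(1/\epsilon)$, and set*

$$r=c\,\min\Big\{1,\ \epsilon\Big(\frac{p}{\log(1/\epsilon)}\Big)^{\alpha}\Big\}.$$

*There are an instance of (1) with at most $p$ variables and $\lambda=\eta/d$, and an $\epsilon$-stationary point $\hat X$, such that:*

1. *$X^*$ and $\hat X$ have at most $d$ nonzeros per row. The eigenvalues of $S$, $X^*$ and $\hat X$ lie in $[1-7\eta,1+7\eta]$. The exact gradient at $X^*$ vanishes outside the support of $X^*$.*
2. *Some pair $(i,j)$ has $\hat X_{ij}=0$ and $|X^*_{ij}|\ge r$.*
3. *For all symmetric $X,D,Z$ with $\|X-X^*\|_2\le r$ and $Z\in\partial\|X+D\|_1$,*
$$\|D\|_F+\|S-\hat W(X)+\lambda Z\|_F>r.$$

By part 1, strict complementarity holds with the largest possible margin. Since $\alpha\to1/2$ as $b\to\infty$, the tolerance $\epsilon=p^{-1/2+\delta}$ gives a constant $r$ once $b$ is large.

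Part 3 shows that the failure does not depend on the starting point or the line search. With $D=0$, it says that the computed minimum-norm subgradient has norm above $r$ throughout the ball.

Part 3 also bounds the Newton direction. Let $D$ be the direction for the computed gradient and any positive definite model $\tilde H$, restricted to the computed free set

$$J=\{(i,j):X_{ij}\ne0\text{ or }|S_{ij}-\hat W_{ij}|>\lambda\}.$$

Its optimality conditions provide a $Z$ for which $S-\hat W(X)+\lambda Z$ equals $-\tilde HD$ on $J$ and zero elsewhere. Hence $\|D\|_F>r/(1+\|\tilde H\|_2)$. A run with bounded Hessian models whose directions tend to zero must eventually stay outside the ball.

The next theorem is the corresponding upper bound. It holds for any linear solver that meets the residual test.

**Theorem 2.** *Let $\hat X$ be $\epsilon$-stationary, and suppose $\hat X,X^*\in\mathcal S(d,\kappa)$. Define $\gamma>0$ by $\cosh\gamma=\kappa/(\kappa-1)$, and measure distances in the union of the graphs of $\hat X$ and $X^*$. Then*

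$$\|\hat X-X^*\|_\infty\le 8\kappa^{7/2}\sqrt{2d\,\Sigma}\;\epsilon,\qquad \Sigma=\max_o\sum_i e^{-2\gamma\operatorname{dist}(o,i)}\le\sum_{t=1}^p t^{-2\gamma/\log(2d)}.$$

In particular, the bound is independent of $p$ on graphs of uniformly polynomial growth.

To compare the two theorems, consider all instances with at most $p$ variables, all $\epsilon\le p^{-\beta}$, and all $\epsilon$-stationary $\hat X$ with $\hat X,X^*\in\mathcal S(d,\kappa)$. Let $\beta(d,\kappa)$ be the infimum of the $\beta\ge0$ for which the supremum of $\|\hat X-X^*\|_\infty$ tends to zero as $p\to\infty$.

**Corollary 1.** *There is an absolute constant $C_0$ such that, for $1<\kappa\le2$ and $d\ge(2/(\kappa-1))^{C_0}$,*

$$\beta(d,\kappa)=\frac12-\Theta\Big(\frac{\log(2/(\kappa-1))}{\log d}\Big),$$

*with absolute implied constants.*

*Proof.* In this range, $\log\frac2{\kappa-1}\le\gamma\le2\log\frac2{\kappa-1}$, and Theorem 2 gives $\beta\le\frac12-\gamma/\log(2d)$. Theorem 1 gives $\beta\ge\alpha$, with $\eta=(\kappa-1)/300$ and $b$ the largest power of $4$ satisfying $4b^3\le d$. $\square$

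### 3.2 Accuracy of the Hessian

Theorem 3 of [9] controls the Hessian error through $\|\hat W-W\|_2$. Only the restriction to the free set enters the Newton subproblem, and this restriction obeys a better bound. Again, any solver meeting the residual test may be used.

**Theorem 3.** *Let the eigenvalues of $X$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. For symmetric $D,D'$ with at most $d\le p$ nonzeros per row,*

$$|\hat H(D,D')-H(D,D')|\le\kappa\big(2\sqrt d\,\epsilon+\sqrt{dp}\,\epsilon^2\big)\|D\|_F\|D'\|_F.$$

*If $\epsilon\le(dp)^{-1/4}/(8\kappa^2)$, then $\frac12H\preceq\hat H\preceq\frac32H$ on every free set with at most $d$ pairs per row.*

CG itself shows that the exponent $1/4$ cannot be lowered.

**Theorem 4.** *For every $\delta>0$ there are $d$ and $\kappa$ with the following property. For infinitely many $p$, there are a $p\times p$ matrix $X\in\mathcal S(d,\kappa)$, a tolerance $\epsilon\le p^{-1/4+\delta}$ and a diagonal matrix $D$ such that $\hat H(D,D)<0$.*

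The diagonal is always free, so the Newton subproblem at this $X$ is unbounded below.

## 4 Conclusions

The two uses of CG in BigQUIC have different worst-case tolerance exponents, in the order suggested by the experiments of [9].

The lower bounds are asymptotic. Their constants are very large, and they do not predict failure at $p=10^6$. They also do not cover preconditioned or warm-started solves. Theorem 1 excludes stationary points near $X^*$, but does not assert that a run from the identity converges to $\hat X$. The order of $1/2-\beta(d,\kappa)$ for small $d$, or as $\kappa\to\infty$, remains open.

## 5 Appendix

We first record three estimates for the matrix inverse.

**Lemma 1.** *Let $X,U$ have eigenvalues in $[1/2,3/2]$. Put $W=X^{-1}$ and $\Delta=U-X$. Then $\|U^{-1}-W\|\le4\|\Delta\|$ in the spectral and Frobenius norms, and $\langle W-U^{-1},\Delta\rangle\ge\frac49\|\Delta\|_F^2$. If $\Delta$ has at most $d$ nonzeros per row, then*

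$$\|U^{-1}-W+W\Delta W\|_F\le8d\Big(\sum_{i,j}\Delta_{ij}^4\Big)^{1/2}.$$

*Proof.* The first two claims follow from $W-U^{-1}=W\Delta U^{-1}$. The remainder in the third is $W\Delta W\Delta U^{-1}$. Since $0\preceq\Delta W\Delta\preceq2\Delta^2$, its norm is at most $8(\operatorname{tr}\Delta^4)^{1/2}$. Applying the arithmetic–geometric mean inequality to each closed walk of length four gives $\operatorname{tr}\Delta^4\le d^2\sum\Delta_{ij}^4$. $\square$

### 5.1 Proof of Theorem 1

We join two tree-like graphs at their leaves by paths that are just too long for CG to cross. Each path creates a covariance of order $\epsilon$ that CG misses. The graphs are designed so that these small errors combine into a large error at the roots.

In this subsection, $C$ and all implied constants depend only on $\eta$ and $b$.

#### 5.1.1 Background

Put $s=\sqrt b$ and $g=\eta^3s/2$. Then $g=b^\alpha\ge b^{2/5}$.

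Let $Q$ be the $b\times b$ Kronecker power of the $4\times4$ matrix $\frac12\mathbf1\mathbf1^T-I$. It is symmetric and orthogonal, with entries $\pm1/s$ and row sums $1$. Each row and column therefore has $\theta b$ positive entries, where $\theta=(1+1/s)/2\in[1/2,3/4]$.

Let $V_1$ be the complete $b$-ary tree of depth $L\ge1$ with root $o$. We count a non-root vertex as its own sibling, and index $Q$ by each group of $b$ siblings. Let $A_1$ have weight $1/s$ on every tree edge.

The set $V_2$ contains a vertex $v'$ for each $v\in V_1$ and a vertex $u''$ for each $u\ne o$. The symmetric matrix $A_2$ has the following nonzero entries:

- $(A_2)_{v'u''}=1/s$ when $u$ is a child of $v$;
- $(A_2)_{u''w'}=Q_{uw}$ when $u,w$ are siblings.

Each $A_i$ is a sum of two matrices, each a direct sum of complete bipartite blocks of norm $1$. For $A_1$, these are the stars centered at even and at odd depths. For $A_2$, they are the two kinds of entries above. Thus $\|A_i\|_2\le2$. Set $X_i=I+\eta A_i$ and $W_i=X_i^{-1}$.

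Define

$$\Omega=\{(v,v'):v\in V_1\}\cup\{(w,u''):u,w\text{ siblings},\ Q_{uw}>0\}.$$

Let $F_1$ consist of the pairs $(i,j)\in(V_1\times V_2)\setminus\Omega$ such that $(X_1)_{ia}(X_2)_{cj}\ne0$ for some $(a,c)\in\Omega$. It has at most $(b+2)b(2b+1)\le3b^3$ pairs in each row and column. Let $\Pi=\sum_{u\text{ leaf}}e_ue_{u'}^T$, and fix a child $u_0$ of the root.

#### 5.1.2 Amplification toward the root

**Lemma 2.** *For every $\tau>0$ there is a matrix $Y$ supported on $\Omega$ such that*

$$X_1YX_2=\tau\Pi+\Delta_1,\qquad \operatorname{supp}\Delta_1\subseteq F_1.\tag{2}$$

*Its entry $y=Y_{oo'}$ equals $\tau h_L$, where $h_L$ is independent of $\tau$ and satisfies $h_L\ge g^L$, $h_1\le6g$ and $h_{L+1}\le6gh_L$. Moreover,*

$$|(\Delta_1)_{u_0o'}|\ge\frac{y}{2\eta s},\qquad \sum_{i,j}(\Delta_1)_{ij}^4\le Cy^4,\qquad y+\|\Delta_1\|_F\le C\tau b^{L/2}.$$

*Proof.* Put $Y_{vv'}=y_\ell$ when $v$ has depth $\ell$. Put $Y_{wu''}=z_\ell$ when $(w,u'')\in\Omega$ and $w$ has depth $\ell$. The entries of $X_1YX_2$ on $\Omega$ are

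$$\begin{aligned}
(w,u''):&\quad z_\ell+\frac{\eta^2}{b}y_{\ell-1}+\frac\eta s y_\ell,\\
(v,v'):&\quad y_\ell+\mathbf1_{\ell\ge1}\,\theta\eta s\,z_\ell+\mathbf1_{\ell<L}\,\theta\eta^2b\,z_{\ell+1}.
\end{aligned}$$

In the second line, $\theta b$ pairs at depth $\ell$ contribute with weight $\eta/s$, and $\theta b^2$ pairs at depth $\ell+1$ contribute with weight $\eta^2/b$.

Choose $z_\ell$ so that the first line vanishes. Write $x_\ell=s^\ell y_\ell$, $x_{-1}=0$ and $a=\theta\eta^3$. Then (2) reduces to

$$c_\ell x_\ell-ax_{\ell-1}-ax_{\ell+1}=0\quad(0\le\ell<L),\qquad c_Lx_L-ax_{L-1}=\tau s^L,$$

where $c_\ell=1-\theta\eta^2\mathbf1_{\ell\ge1}-\theta\eta^4\mathbf1_{\ell<L}\in[1-2\eta^2,1]$.

Starting from $x_0>0$, induction gives $x_{\ell+1}/x_\ell\in[1/(2a),1/a]$. These ratios do not depend on $L$. Scale $x_0$ to satisfy the last equation. Then $y_L\in[\tau,2\tau]$ and $y_\ell/y_{\ell+1}\in[g,3g]$, which proves the claims about $h_L$.

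The equation at the root is $y+\theta\eta^2bz_1=0$. Therefore

$$(\Delta_1)_{u_0o'}=\frac\eta s(y+\theta bz_1)=\frac\eta s(1-\eta^{-2})y.$$

At depth $\ell$, the matrix $Y$ has $O(b^\ell)$ nonzero entries, each of size $O(y_\ell)$. Hence

$$\sum Y_{ij}^4\le Cy^4\sum_\ell(b/g^4)^\ell\le Cy^4,\qquad \|Y\|_F^2\le C\sum_\ell x_\ell^2\le C\tau^2b^L.$$

The absolute row and column sums of $X_1$ and $X_2$ are $O(1)$, so both bounds pass to $\Delta_1$. $\square$

#### 5.1.3 The matrix $\hat X$

Define $\rho\in[2\eta,3\eta]$ by $\rho/(1+\rho^2)=2\eta$. Let $k$ be the least integer with $8\rho^k\le\epsilon$. Let $B$ be the $k\times k$ tridiagonal matrix with diagonal $1$ and off-diagonal $-2\eta$.

Starting from $X_1\oplus X_2$ on $V=V_1\cup V_2$, form $\hat X$ as follows.

- Attach a *pendant* copy of $B$ to every $v\in V$, with an entry $\eta$ between $v$ and its first vertex.
- For every leaf $u$, add a *bridge* copy of $B$. Join its first vertex to $u$ with entry $\eta$, and its last vertex to $u'$ with entry $-\eta$.
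- For each copy attached to $v$, add $\eta^2(B^{-1})_{11}$ to the diagonal entry at $v$.

The Schur complement of $\hat X$ onto $V$ is

$$\begin{pmatrix}X_1&\tau\Pi\\ \tau\Pi^T&X_2\end{pmatrix},\qquad \tau=\eta^2(B^{-1})_{1k}=\eta^2\rho^{k-1}\frac{1-\rho^4}{1-\rho^{2k+2}}=\Theta(\epsilon).\tag{3}$$

We use this $\tau$ in Lemma 2. The dimension of $\hat X$ is $n\le13kb^L$, and the distance from $V_1$ to $V_2$ in its graph is $k+1$.

We claim that $\|\hat X-I\|_2\le4\eta$. In the quadratic form, bound an attachment term by $\frac\eta2x_v^2+2\eta x_q^2$ and a path term by $2\eta(x_q^2+x_{q'}^2)$. A path vertex then receives a coefficient of at most $4\eta$. A vertex of $V$ receives at most $2\eta+4\eta^2+\eta\le4\eta$. This proves the claim.

Let $R_t$ be the degree-$t$ Chebyshev polynomial for $[1-4\eta,1+4\eta]$, normalized by $R_t(0)=1$. Then $\|R_t(\hat X)\|_2\le2\rho^t$. In particular, CG at $\hat X$ stops within $k$ steps. For the rest of the proof, write $W=\hat X^{-1}$ and $\hat W=\hat W(\hat X)$. We have

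$$\hat W_{V_1V_2}=0,\qquad \|W_{IJ}\|_2\le4\rho^t\quad\text{if }\operatorname{dist}(I,J)\ge t.\tag{4}$$

The second bound is the argument of [5]: the matrix $W-WR_t(\hat X)$ is a polynomial in $\hat X$ of degree below $t$, so its $(I,J)$ block vanishes.

Let $\mu>0$ be a small constant. No constant $C$ below depends on $\mu$. Choose the largest $L$ with $13kb^L\le p$ and $\tau h_L\le\mu$. The hypotheses on $\epsilon$ and $p$ ensure that $L=1$ qualifies. By maximality, either $y\ge\mu/(6g)$ or $b^L>p/(13kb)$. Thus

$$\min\Big\{\frac\mu{6g},\ \tau\Big(\frac p{13kb}\Big)^\alpha\Big\}\le y\le\mu.\tag{5}$$

Also $\epsilon\le Cy$ and $y\le C\epsilon\sqrt n$. Since $\sqrt b\le g^{5/4}$ and $k=O(\log(1/\epsilon))$,

$$\zeta:=\epsilon^{3/2}\sqrt n\le C\epsilon^{1/4}\sqrt k\,(\epsilon g^L)^{5/4}\le Cy^{5/4}.\tag{6}$$

#### 5.1.4 Control of the CG errors

Let $F_0$ be the support of $\hat X$. Enlarge $F_1$ by its transpose, and put $F=F_0\cup F_1$. This union is disjoint and has at most $d$ pairs per row. Let $P_0,P_1,P_F$ be the corresponding coordinate projections.

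The next lemma shows that errors on $F_0$ are not amplified.

**Lemma 3.** *On symmetric matrices, the maps $D\mapsto P_1(W(P_0D)W)$ and $D\mapsto P_0(W(P_1D)W)$ have norm at most $C\sqrt\epsilon$ with respect to $\|\cdot\|_F$. If $E$ is symmetric and $\|E\|_\infty\le4\epsilon$, there is a symmetric $\Delta_0$ supported on $F_0$ with*

$$P_0(W\Delta_0W)=P_0E,\qquad \|\Delta_0\|_2\le C\epsilon,\qquad \|P_1(W\Delta_0W)\|_F\le C\zeta.$$

*Proof.* Split $P_0D=D'+D''$, where $D'$ keeps the rows at distance at least $k/2$ from $V_1$. Every nonzero column of $D''$ is at distance at least $k/2$ from $V_2$. By (4), the $(V_1,V_2)$ blocks of $WD'W$ and $WD''W$ have Frobenius norm at most $8\rho^{k/2}\|D\|_F$. This bounds the first map, and the second is its adjoint.

The set $F_0$ splits into the diagonal and eight classes, each a vertex-disjoint union of complete bipartite graphs. There are two classes each for $A_1$, $A_2$, the pendants and the bridges. Projection onto one class, or onto the diagonal, does not increase the spectral norm. Hence

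$$\|P_0(WDW-D)\|_2\le9\big((1-4\eta)^{-2}-1\big)\|D\|_2\le\tfrac12\|D\|_2.$$

A Neumann series gives $\Delta_0$ with $\|\Delta_0\|_2\le2\|P_0E\|_2\le C\epsilon$. The last claim follows from $\|\Delta_0\|_F\le C\epsilon\sqrt n$. $\square$

Write $E(X)=X^{-1}-\hat W(X)$. Although the stopping rule makes $E$ discontinuous, its part on $F_1$ stays close to its value at $\hat X$. This is the purpose of the pendants.

**Lemma 4.** *If $X$ is symmetric and $\|X-\hat X\|_2\le\eta$, then*

$$\|P_1(E(X)-E(\hat X))\|_F\le C\sqrt\epsilon\,\|X-\hat X\|_F.$$

*Proof.* Write $\hat X=I+\eta A$ and $X=I+\eta A'$, so that $\|A\|_2\le4$ and $\|A'\|_2\le5$. We express polynomials in the variable $z=(x-1)/\eta$. Put

$$m_i=\sum_{t\ge1}6^{-t}\|(A'^t-A^t)e_i\|_2.$$

Since $\|A'^t-A^t\|_F\le t5^{t-1}\|A'-A\|_F$, Minkowski's inequality gives $(\sum_im_i^2)^{1/2}\le6\|A'-A\|_F$. For $h$ analytic near the disc $|z|\le6$, let $|h|_6$ be its maximum modulus there. Cauchy's coefficient estimate gives

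$$\|(h(A')-h(A))e_i\|_2\le m_i|h|_6.\tag{7}$$

Fix $i\in V$. If $\pi$ is monic of degree $1\le t\le k$, then $\pi(A)e_i$ has entry $\pm2^{t-1}$ at the $t$-th vertex of the pendant at $i$. So the orthonormal polynomials of degree at most $k$, for the norm $\|\pi(A)e_i\|_2$, exist and have leading coefficient at most $1$ in modulus. Their zeros lie in $[-4,4]$, so the one of degree $t$ is bounded by $10^t$ on the disc. Expanding in this basis yields

$$|\pi|_6\le K\|\pi(A)e_i\|_2\quad\text{whenever }\deg\pi\le k,\qquad K=2\cdot10^k.\tag{8}$$

Since $\rho\le1/100$, we have $K\le C\epsilon^{-1/2}$.

Suppose first that $m_i\le1/(2K)$. By (7) and (8), for $\deg\pi\le k$,

$$\tfrac12\|\pi(A)e_i\|_2\le\|\pi(A')e_i\|_2\le\tfrac32\|\pi(A)e_i\|_2.$$

Thus $\|R_k(X)e_i\|_2\le3\epsilon/8$, and CG at $X$ stops within $k$ steps. Its residual polynomial $r_i$ satisfies $\|r_i(A)e_i\|_2\le2\epsilon$, so $|r_i|_6\le2K\epsilon$. Its error column is $h_i(A')e_i$, where $h_i=r_i/(1+\eta z)$ and $|h_i|_6\le4K\epsilon$.

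Call $V_2$ the opposite side if $i\in V_1$, and vice versa. The function $h_i$ differs from $1/(1+\eta z)$ by a polynomial of degree below $k$. Hence $h_i(A)e_i$ agrees with $We_i$ on the opposite side, as does the CG error column at $\hat X$. By (7), the error columns at $X$ and $\hat X$ differ there by at most $4K\epsilon m_i$ in norm.

If instead $m_i>1/(2K)$, the two error columns differ by at most $4\epsilon\le8K\epsilon m_i$, since each has norm at most $2\epsilon$. Sum the squares over $i\in V$. Symmetrization does not increase the Frobenius norm, so the lemma follows. $\square$

#### 5.1.5 The instance and its solution

Take $\Delta_0$ from Lemma 3 with $E=E(\hat X)$. Let $\Delta_\times$ be the symmetric matrix whose only nonzero blocks are $\Delta_1$ and $\Delta_1^T$. Put $\Delta=\Delta_0+\Delta_\times$ and $X^\circ=\hat X+\Delta$. Then $\|\Delta\|_2\le Cy$. For small $\mu$, Lemmas 1 and 2 give

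$$\|(X^\circ)^{-1}-W+W\Delta W\|_F\le C(y^2+\epsilon^2\sqrt n).$$

We compare $W-W\Delta W$ with $\hat W$ on $F$. On $F_0$ their difference is $-P_0(W\Delta_\times W)$, which has norm at most $C\zeta$ by Lemmas 2 and 3.

For $F_1$, note that $W_{VV}$ is the inverse of (3). In spectral norm,

$$W_{VV}=W_1\oplus W_2+O(\epsilon),\qquad W_{V_1V_2}=-\tau W_1\Pi W_2+O(\epsilon^2).$$

Up to a Frobenius error of $O(\epsilon^2\sqrt n)$, the $(V_1,V_2)$ block of $W-W\Delta_\times W$ is therefore

$$-W_1(\tau\Pi+\Delta_1)W_2=-Y.$$

Both $Y$ and $\hat W$ vanish on $F_1$, and $\|P_1(W\Delta_0W)\|_F\le C\zeta$. Using (6), we conclude that

$$\nu:=\|P_F((X^\circ)^{-1}-\hat W)\|_F\le Cy^{5/4}.$$

Minimize $\phi(X)=-\log\det X+\langle\hat W,X\rangle$ over symmetric matrices supported on $F$ and within Frobenius distance $1/4$ of $X^\circ$. Their eigenvalues lie in $[1/2,3/2]$. At distance $t$ from $X^\circ$, we have $\phi\ge\phi(X^\circ)-\nu t+\frac29t^2$. For small $\mu$, the minimizer $X^*$ is therefore interior. Writing $W^*=(X^*)^{-1}$, we obtain

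$$P_FW^*=P_F\hat W,\qquad \|X^*-X^\circ\|_F\le5\nu.$$

Consequently, again for small $\mu$,

$$\|X^*-\hat X\|_2\le Cy\le\eta,\qquad |X^*_{u_0o'}|\ge\frac y{4\eta s},\qquad \hat X_{u_0o'}=0.\tag{9}$$

Define $S=W^*-\lambda\operatorname{sign}(X^*)$, with the sign taken entrywise. Then $X^*$ solves (1), and the gradient vanishes off its support. Also $\|W^*-I\|_2\le6\eta$ and $\|\lambda\operatorname{sign}(X^*)\|_2\le\lambda d=\eta$. This proves part 1.

On $F$ we have $\hat W-S=\lambda\operatorname{sign}(X^*)$. The nonzero entries of $\hat X$ have modulus at least $\eta/s$, so for small $\mu$ the signs of $X^*$ and $\hat X$ agree on $F_0$. Off $F$ we have $|\hat W_{ij}-S_{ij}|=|\hat W_{ij}-W^*_{ij}|\le Cy<\lambda$. Hence $\hat X$ is $\epsilon$-stationary.

By (5), we may choose $c$ so that $r\le y/(100\eta s)\le y$. Part 2 now follows from (9).

#### 5.1.6 No stationary point near the solution

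Suppose that $X,D,Z$ violate part 3. Put

$$X^+=X+D,\qquad G=S-\hat W(X)+\lambda Z,\qquad E'=E(X)-E(\hat X).$$

Then $\|D\|_F+\|G\|_F\le r$. Both $X$ and $X^+$ are within $Cy\le\eta$ of $\hat X$ in spectral norm. For $(i,j)\notin F$,

$$\lambda|Z_{ij}|=|G_{ij}+\hat W(X)_{ij}-W^*_{ij}|\le Cy<\lambda,$$

so $X^+$ is supported on $F$.

Let $U$ have the same support and signs as $\hat X$, with eigenvalues in $[1/2,3/2]$. Then $\hat W-S\in\lambda\partial\|U\|_1$. Monotonicity of the subdifferential gives

$$\langle G+\hat W(X)-\hat W,\ X^+-U\rangle\ge0.$$

The first argument equals

$$\big[(X^+)^{-1}-U^{-1}\big]+\big[U^{-1}-W-E'\big]+\big[G+X^{-1}-(X^+)^{-1}\big].$$

The last bracket has Frobenius norm at most $4r$. Applying Lemma 1 to the first bracket yields

$$\|X^+-U\|_F\le3\|P_F(U^{-1}-W-E')\|_F+9r.\tag{10}$$

We use (10) twice. With $U=\hat X$, it gives $\|X-\hat X\|_F\le C\epsilon\sqrt n$. Lemma 4 then gives $\|P_1E'\|_F\le C\zeta$.

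Next take $U=\hat X+\Delta_0'$, where $\Delta_0'$ comes from Lemma 3 with $E=-E'$. Lemmas 1 and 3 bound the right side of (10) by $C\zeta+9r$. Since $U_{u_0o'}=0$ and $\|X^+-X^*\|_2\le2r$,

$$|X^*_{u_0o'}|\le Cy^{5/4}+11r\le Cy^{5/4}+\frac{11y}{100\eta s}.$$

For small $\mu$, this contradicts (9). This proves part 3 and completes the proof of Theorem 1. $\square$

### 5.2 Proof of Theorem 2

Put $m=\kappa^{-1/2}$, $M=\kappa^{1/2}$, $\Delta=X^*-\hat X$ and $Y=\hat X^{-1}-(X^*)^{-1}$. Then $\Delta=\hat XYX^*$. The subdifferential of the absolute value is monotone, so $((X^*)^{-1}-\hat W(\hat X))_{ij}\Delta_{ij}\ge0$. Since $\|\hat W(\hat X)-\hat X^{-1}\|_\infty\le\epsilon/m$,

$$Y_{ij}\Delta_{ij}\le(\epsilon/m)|\Delta_{ij}|\quad\text{for all }i,j.\tag{11}$$

Fix a vertex $o$ and restrict all matrices to its connected component. Let $\ell_i=\operatorname{dist}(o,i)$ and $\Psi=\operatorname{diag}(e^{-\gamma\ell_i})$. Let $N$ contain the entries $\hat X_{ij}$ with $\ell_j=\ell_i+1$. Then

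$$T:=\Psi\hat X\Psi^{-1}=\hat X+(e^\gamma-1)N+(e^{-\gamma}-1)N^T.$$

The blocks of $N$ occupy disjoint rows and disjoint columns, and each is a submatrix of $\hat X-\frac{M+m}2I$. Thus $\|N\|_2\le(M-m)/2$. Also $N+N^T=(\hat X-P\hat XP)/2$ for $P=\operatorname{diag}((-1)^{\ell_i})$, so $\|N+N^T\|_2\le(M-m)/2$. By the choice of $\gamma$,

$$\|T\|_2\le M+(M-m)\sinh\gamma\le2M,\qquad \frac{T+T^T}2=\hat X+\frac{N+N^T}{\kappa-1}\succeq\frac m2I.$$

Multiply (11) by $e^{-2\gamma\ell_i}$ and sum. We have $\Psi\Delta=T(\Psi Y)X^*$, and $\Delta$ has at most $2d$ nonzeros per row. Hence

$$\frac{m^2}2\|\Psi Y\|_F^2\le\langle\Psi Y,\Psi\Delta\rangle\le\frac\epsilon m\sqrt{2d\,\Sigma}\,\|\Psi\Delta\|_F.$$

Together with $\|\Psi\Delta\|_F\le2M^2\|\Psi Y\|_F$, this gives $\|\Psi\Delta\|_F\le8\kappa^{7/2}\sqrt{2d\,\Sigma}\,\epsilon$. Since $\Psi_{oo}=1$, every entry in row $o$ of $\Delta$ obeys this bound.

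Finally, a ball of radius $\ell$ has at most $(2d)^\ell$ vertices. The $t$-th closest vertex to $o$ is therefore at distance at least $\log t/\log(2d)$, which gives the bound on $\Sigma$. $\square$

### 5.3 Proof of Theorem 3

Let $E$ have columns $\hat w_i-We_i$, and put $E_s=(E+E^T)/2=\hat W-W$. Each column of $E$ has norm at most $e=\sqrt\kappa\,\epsilon$, so $\|E_s\|_2\le\sqrt p\,e$.

Normalize $\|D\|_F=\|D'\|_F=1$. Each column of $ED$ combines at most $d$ columns of $E$. By Cauchy–Schwarz, $\|ED\|_F\le\sqrt d\,e$, and likewise for $D'$. For any matrix $K$, it follows that

$$|\langle D',E_sDK\rangle|\le\tfrac12|\langle D',EDK\rangle|+\tfrac12|\langle ED',DK\rangle|\le\sqrt d\,e\,\|K\|_2.$$

Now $\hat H(D,D')-H(D,D')=\langle D',E_sD(2W+E_s)\rangle$, which proves the first claim.

Under the stated tolerance, the error is at most $1/(2\kappa)$, because $(dp)^{-1/4}\le d^{-1/2}$. Since $H(D,D)\ge1/\kappa$, the second claim follows. $\square$

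### 5.4 Proof of Theorem 4

Before CG resolves a large isolated eigenvalue, its error along the corresponding eigenvector grows. We arrange for many columns to stop during this phase, with the eigenvector concentrated at one vertex.

Choose $R\ge13$ with $1/(4+14/R)>1/4-\delta$. Take $\eta$ sufficiently small in terms of $R$, and set

$$b=\lceil\eta^{-4-13/R}\rceil\le\eta^{-6},\qquad \Lambda=\eta^{-R}.$$

These parameters remain fixed as $L\to\infty$. Below, $c>0$ denotes constants independent of $L$.

**The matrix.** Take the complete $b$-ary tree of depth $L$, with root $o$, edge weights $b^{-1/2}$ and $N=b^L$ leaves. Hang a path of $2L$ further vertices, with unit weights, from each leaf. The weighted adjacency matrix $A$ has $\|A\|_2\le4$. Put

$$X=I+\eta A+\Lambda e_oe_o^T.$$

Its largest eigenvalue $\xi$ lies in $[1+\Lambda,2\Lambda]$. By interlacing, all the others lie in $[1-4\eta,1+4\eta]$. Thus $X\in\mathcal S(b+2,4\Lambda^2)$, and its dimension is $p\le(2L+2)b^L$.

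Let $u\ge0$ be the unit eigenvector for $\xi$. From $1+\Lambda=X_{oo}\le\xi u_o^2+1+4\eta$, we get $u_o\ge1/2$. The eigenvalue equation gives

$$u=\Lambda u_o\sum_{j\ge0}\frac{\eta^jA^je_o}{(\xi-1)^{j+1}}.$$

At a leaf, $A^je_o$ is zero for $j<L$ and equals $b^{-L/2}$ for $j=L$. By symmetry, it always lies in $[0,4^jb^{-L/2}]$. The common value $\omega$ of $u$ at the leaves therefore satisfies

$$\frac14\Big(\frac\eta{\xi\sqrt b}\Big)^L\le\omega\le2\Big(\frac{8\eta}{\xi\sqrt b}\Big)^L.$$

Let $t$ be the largest integer with $\omega(\xi/\eta)^{t+1}\le1$. For large $L$, these bounds give $L\le t\le(1+3/R)L$. Set $\epsilon=2(10\eta)^t$. For small $\eta$ and large $L$, our choice of $R$ gives $\epsilon\le p^{-1/4+\delta}$.

**The CG iterates at a leaf.** Fix a leaf $i$. Its pendant path shows that $\|\pi(X)e_i\|_2\ge\eta^j$ for every monic $\pi$ of degree $j\le t$.

The monic orthogonal polynomials for this norm have their zeros in $(0,\xi]$. Hence the Lanczos vector of degree $j$ has inner product at most $\omega(\xi/\eta)^j$ with $u$ in modulus. The projection of $u$ onto $\operatorname{span}\{e_i,\dots,X^{t-1}e_i\}$ thus has squared norm at most $\eta/\xi$. It follows that, for $j\le t$, all zeros of the CG residual polynomial $r_j$ lie in $[1-5\eta,1+5\eta]$.

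Since $r_j(0)=1$, we obtain

$$\max_{|x-1|\le4\eta}|r_j(x)|\le(10\eta)^j,\qquad (\xi/2)^j\le|r_j(\xi)|\le(2\xi)^j,\qquad \|r_j(X)e_i\|_2\ge(\eta/2)^j.$$

The residual at step $t$ is at most $(10\eta)^t+\omega(2\xi)^t<\epsilon$. So CG stops at some $j\le t$, and $(\eta/2)^j<\epsilon$. Therefore

$$\xi^{t-j}\le(2/\eta)^{R(t-j)}\le(2\cdot20^t)^R.$$

Maximality of $t$ gives $\omega\xi^t>\eta^{t+2}/\xi^2$. Combining these estimates,

$$a:=\omega|r_j(\xi)|\ge c\Big(\frac\eta{2\cdot20^R}\Big)^{(1+3/R)L}.$$

Since $b\ge\eta^{-4-13/R}$ and $\eta$ is small, $a^2\sqrt N\to\infty$.

**Negative curvature.** By symmetry, all leaves use the same polynomial $q(x)=(1-r_j(x))/x$. The vector $((\hat w_i)_o)_{i\text{ leaf}}$ is thus the restriction of $q(X)e_o$ to the leaves. We have $|q|\le4$ at every eigenvalue other than $\xi$, so this vector has norm at least

$$|q(\xi)|\,u_o\,\omega\sqrt N-4\ge\frac{a\sqrt N-1}{2\xi}-4.$$

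Every computed column, including $\hat w_o$, has norm at most $4$. Hence $\sum_{i\text{ leaf}}\hat W_{oi}^2\ge ca^2N$ for large $L$.

Let $D_1=e_oe_o^T$ and $D_2=N^{-1/2}\sum_{i\text{ leaf}}e_ie_i^T$. The column bound gives $\hat H(D_1,D_1)\le16$ and $\hat H(D_2,D_2)\le16$, whereas

$$\hat H(D_1,D_2)=N^{-1/2}\sum_{i\text{ leaf}}\hat W_{oi}^2\ge ca^2\sqrt N\to\infty.$$

Thus $D=D_1-D_2$ satisfies $\hat H(D,D)<0$ for all large $L$. $\square$

## References

[1] G. Bennett. Schur multipliers. *Duke Mathematical Journal*, 44, 1977.

[2] N. Brisebarre, G. Carrino, T. Mary, and E. Riccietti. Mixed precision Newton's method for optimization. arXiv:2607.04828, 2026.

[3] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34, 1973.

[4] R. S. Dembo, S. C. Eisenstat, and T. Steihaug. Inexact Newton methods. *SIAM Journal on Numerical Analysis*, 19, 1982.

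[5] S. Demko, W. F. Moss, and P. W. Smith. Decay rates for inverses of band matrices. *Mathematics of Computation*, 43, 1984.

[6] A. P. Dempster. Covariance selection. *Biometrics*, 28, 1972.

[7] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[8] A. Greenbaum. *Iterative Methods for Solving Linear Systems*. SIAM, 1997.

[9] C.-J. Hsieh, M. A. Sustik, I. S. Dhillon, P. Ravikumar, and R. A. Poldrack. BIG & QUIC: Sparse inverse covariance estimation for a million variables. In *NIPS*, 2013.

[10] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[11] P. Ravikumar, M. J. Wainwright, G. Raskutti, and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5, 2011.

[12] S. Shin, M. Anitescu, and V. M. Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM Journal on Optimization*, 32, 2022.
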